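# Bound Entanglement of Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two recipients who distill entanglement with the help of repeater stations are limited by the weakest cut between them. For pure states this limit is attained. For mixed states, Dutil and Hayden achieved the minimum over cuts of the coherent information. We show that the distillable entanglement of the cuts does not even decide whether the assisted rate is positive. We construct tripartite states that yield any prescribed number of ebits, from one copy and with arbitrarily small error, if the helper joins either recipient. If he stays apart they yield exactly none, whatever the number of copies, the feedback or the postselection. Zero rate with both separating cuts distillable already occurs when each recipient holds one qubit, in dimension $2\times2\times8$, and on an open set of states in dimension $3\times2\times2$. For many helpers, take any list of groupings of the parties into laboratories, each with at most two laboratories besides the recipients'. We give a state whose rate vanishes precisely for those groupings and their refinements. The proofs use Faisal's recent construction of bound entanglement with negative partial transpose, which is computer assisted in the case needed for $3\times2\times2$. We also show that any one-helper example implies the existence of such bound entanglement.

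## 1 Introduction

A repeater station is a substitute for bringing quantum systems together. It measures what it holds and announces the result, and the recipients, Alice and Bob, do the rest. It is natural to ask how much this substitution costs.

For pure states it costs nothing. The asymptotic entanglement of assistance equals the smallest entanglement across a cut separating Alice from Bob [2, 3]. Dutil and Hayden [1] extended the problem to mixed states and proved that the rate $D_A^\infty$ satisfies
$$
\min_{\mathcal T} I(A\mathcal T\rangle B\overline{\mathcal T})_\psi\;\le\; D_A^\infty(\psi)\;\le\;\min_{\mathcal T} D(\psi^{A\mathcal T|B\overline{\mathcal T}})=:D_{\rm cut}(\psi). \tag{1}
$$
Here $\mathcal T$ runs over subsets of the helpers, $I(\cdot\rangle\cdot)$ is the coherent information and $D$ is the two-way distillable entanglement. Colomer and Winter [4] later gave one-shot versions of the coding theorems. The weakest improvement of (1) that one could hope for in terms of $D_{\rm cut}$ is a qualitative min-cut theorem: if every cut separating Alice from Bob is distillable, then the helpers can make the rate positive.

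Earlier work is consistent with that hope. Dür and Cirac [5] proved it for a family of GHZ-diagonal states. The known unlockable states, such as Smolin's [6], are undistillable because some separating cut has positive partial transpose (PPT). Kraus, Lewenstein and Cirac [7] gave three-qubit states with negative partial transpose (NPT) across every cut, but could exclude distillation only from one or two copies. For secret key, a repeater can lose almost everything [8] or exactly everything [9]. Those examples are chains of PPT links, so their cuts contain no distillable entanglement. Indeed, for any chain of independent links, distilling and swapping attains $D_{\rm cut}$ once feedback is allowed.

In this paper we disprove the qualitative min-cut theorem and examine how far the failure goes. It occurs with nearly perfect cuts (Theorem 7), in very small dimensions (Theorems 5 and 9), and in essentially arbitrary patterns, subject to a limit of two remote laboratories (Theorem 11). In each case the rate is exactly zero under general local operations and classical communication (LOCC). To our knowledge, no state with $D_{\rm cut}>0$ and zero assisted rate was known before.

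We rely on Faisal's preprint [10], which proves that NPT bound entanglement exists and builds on [11]. Several other ideas are borrowed. Transposing the repeater's system comes from [8], and locking a Bell pair with a hidden label comes from [13, 14]. The PPT state of Section 5 is in the spirit of Ishizaka's [15], and the states of Section 6 extend those of [5].

**Structure of the paper:** Section 2 defines the task and recalls the results we use. Section 3 gives a criterion for zero rate and a first example. Section 4 makes the cuts nearly perfect. Section 5 treats recipients who hold single qubits, which needs a different argument. Section 6 turns to many helpers. Two technical lemmas are proved in the appendix.

**Notation:** All systems are finite dimensional, and we often leave states unnormalized. The partial transpose on $X$ is $\Gamma_X$, and $\Gamma$ alone acts on the second of two parties. On $\mathbb C^d\otimes\mathbb C^d$, $V$ is the swap, $|u\rangle=\sum_i|ii\rangle$ and $\Phi_d=|u\rangle\langle u|/d$, so that $\Phi_d^\Gamma=V/d$. We write $\Phi=\Phi_2$. A *local filter* is conjugation by a tensor product of linear maps, one for each party. Completely positive is abbreviated CP.

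## 2 The Task

The parties are Alice, Bob and helpers $C_1,\dots,C_m$. A *grouping* is a partition of the parties into laboratories, with Alice and Bob in different ones. Joint operations are allowed inside a laboratory. Laboratories containing neither recipient are called *remote*. Unless we say otherwise, each party has a laboratory of its own.

In a broadcast protocol [1], each remote laboratory measures its share of many copies and announces the outcome, after which Alice and Bob distill. The optimal rate is $D_A^\infty$. It is positive if some outcome of nonzero probability leaves Alice and Bob with a distillable state.

**Problem 1.** *Given a state, determine the groupings in which Alice and Bob can distill at a positive rate.*

Our negative answers all take the following strong form.

**Definition 1.** *A state $\psi$ is **blocked** in a grouping with $r$ remote laboratories if the two-qubit operator*
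$$
K\psi^{\otimes n}K^\dagger,\qquad K=K_A\otimes K_B\otimes\langle c_1|\otimes\cdots\otimes\langle c_r|, \tag{2}
$$
*is separable for every $n$, all linear maps $K_A,K_B$ from the recipients' laboratories to $\mathbb C^2$, and all vectors $c_i$ of the remote laboratories.*

Any two-qubit output of an LOCC protocol, postselected or not, is a sum of operators (2). A blocked state therefore never yields an overlap above $1/2$ with a Bell pair. Its rate is zero both for broadcast protocols and for protocols with unlimited feedback. A state that is blocked in one grouping is blocked in every finer one.

We use the following standard facts.

- A two-qubit state is separable if and only if it is PPT. A bipartite state is distillable if its partial transpose has negative expectation in a vector of Schmidt rank two [17].
- The operator $I+sV$ is separable for $-1/d\le s\le 1$ [18].
- The identity is an interior point of the separable cone [19].
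- A mixture of Bell states is separable if no weight exceeds $1/2$ [20].

The remaining ingredient is recent.

**Lemma 2 (Faisal [10, Theorem 2]).** *Let $(d,t_0)$ be $(8,\,6/47)$ or $(3,\,543/1579)$, and let $\sigma=I-t_0V$. Then $t_0>1/d$, so $\sigma$ is NPT. For every $n$, each two-qubit operator obtained from $\sigma^{\otimes n}$ by a local filter is separable.*

The case $d=8$ is verified by hand in [10], and the case $d=3$ by exact computer arithmetic. We take $d=8$ everywhere except in Theorem 5.

## 3 Transposing the Helper

### 3.1 Basic properties

For a bipartition $X|Y$, let $\mathcal K(X|Y)$ be the cone of finite sums of locally filtered tensor powers of $\sigma$. We drop $X|Y$ when it is clear.

**Lemma 3.**

*(i) $\mathcal K$ contains the separable operators and is closed under sums, tensor products and local filters. Its two-qubit members are separable.*

*(ii) $I\pm tV\in\mathcal K$ for $0\le t\le t_0$, and $I-tV$ is an interior point if $t<t_0$.*

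*(iii) If $N_i\pm X_i\in\mathcal K$ for all $i$, then $\bigotimes_iN_i\pm\bigotimes_iX_i\in\mathcal K$. The same holds for the cone of positive operators.*

**Proof:** Rank-one filters produce all pure product states, and the rest of (i) follows from the definition and Lemma 2. For (ii), $I+tV$ is separable and $I-tV=(t/t_0)\sigma+(1-t/t_0)I$. Part (iii) follows by induction from
$$
N_1\otimes N_2\pm X_1\otimes X_2=\tfrac12\sum_{s=\pm1}(N_1+sX_1)\otimes(N_2\pm sX_2).\qquad\square
$$

**Lemma 4.** *Fix a grouping. Let $\mathcal T$ be a union of remote laboratories, and let $\mathcal S$ be a union of laboratories containing Alice but not Bob. If $\psi^{\Gamma_{\mathcal T}}\in\mathcal K(\mathcal S|\overline{\mathcal S})$, then $\psi$ is blocked.*

**Proof:** For any operator $M$ and any vector $c$ of a subsystem $C$, we have $\langle c|M|c\rangle=\langle\bar c|M^{\Gamma_C}|\bar c\rangle$. Hence (2) is unchanged if we replace $\psi$ by $\psi^{\Gamma_{\mathcal T}}$ and conjugate the vectors belonging to $\mathcal T$. The result is a local filter, across $\mathcal S|\overline{\mathcal S}$, of a member of $\mathcal K$. It is separable by Lemma 3(i). $\square$

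### 3.2 A qutrit and two qubits

With one helper, Charlie, it suffices that $\psi^{\Gamma_C}\in\mathcal K(A|BC)$. This condition leaves room for both cuts of $\psi$ itself to be distillable.

**Theorem 5.** *Let Alice have basis $|1\rangle,|2\rangle,|3\rangle$, and let Bob and Charlie hold qubits. For $1/3<t\le543/1579$, the state*
$$
\begin{aligned}
\psi^{ABC}={}&I\otimes\big(I-|11\rangle\langle11|\big)+|211\rangle\langle211|\\
&-t\big(|100\rangle\langle100|+|201\rangle\langle201|+|310\rangle\langle310|\big)\\
&-t\big(|100\rangle\langle201|+|110\rangle\langle300|+|211\rangle\langle300|+\mathrm{h.c.}\big)
\end{aligned}
$$
*is blocked, and it is distillable across both $A|BC$ and $AC|B$. The $3\times2\times2$ states with these properties contain a nonempty open set.*

**Proof:** The operator $\psi$ is diagonal with nonnegative entries apart from two blocks. The block on $|100\rangle,|201\rangle$ has eigenvalues $1$ and $1-2t$. The block on $|110\rangle,|300\rangle,|211\rangle$ has eigenvalues $1$ and $1\pm\sqrt2\,t$. So $\psi\ge0$.

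Put $v_1=|00\rangle$, $v_2=|01\rangle$ and $v_3=|10\rangle$ in $BC$. Then
$$
\psi^{\Gamma_C}=\sum_{i,j=1}^3\Big(|i\rangle\langle i|\otimes|v_j\rangle\langle v_j|-t\,|i\rangle\langle j|\otimes|v_j\rangle\langle v_i|\Big)+|211\rangle\langle211|.
$$
This is an embedded copy of $I-tV$ plus a product state. It lies in $\mathcal K(A|BC)$ for $d=3$, so $\psi$ is blocked by Lemma 4.

The compression of $\psi^{\Gamma_A}$ to the span of $|311\rangle$ and $|200\rangle$ has diagonal entries $0,1$ and off-diagonal entry $-t$. It therefore has a negative eigenvector, whose Schmidt rank across $A|BC$ is two. The expectation of $\psi^{\Gamma_B}$ in $|100\rangle+|201\rangle+|310\rangle$ is $3-9t<0$, and this vector has Schmidt rank two across $AC|B$. So both cuts are distillable.

For small $\delta>0$, both expectations remain negative near $\psi+\delta I$. Moreover, $\psi+\delta I$ is positive definite and $\psi^{\Gamma_C}+\delta I$ is interior to $\mathcal K(A|BC)$. This gives the open set. $\square$

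## 4 Nearly Perfect Cuts

The cuts in Theorem 5 are only weakly distillable. To strengthen them, we lock a Bell pair with a label that Charlie can read together with either recipient. We need nearly orthogonal states whose partial transposes can be prepared exactly, within $\mathcal K$, from a noisy copy of the label.

**Lemma 6.** *For every $\epsilon>0$ there are normalized bipartite states $\omega_0,\omega_1$, and normalized states $\kappa_0,\kappa_1\in\mathcal K$, such that a joint measurement identifies each $\omega_k$ with error at most $\epsilon$, and*
$$
\omega_k^\Gamma=\tfrac35\,\kappa_k+\tfrac25\,\kappa_{1-k}\qquad(k=0,1). \tag{3}
$$

The proof is in Appendix A.1. For small $\epsilon$ the $\kappa_j$ cannot both be PPT, since (3) would then give $\frac12\|\omega_0-\omega_1\|_1\le\frac15$.

**Theorem 7.** *For every integer $M\ge1$ and every $\epsilon>0$ there is a blocked state $\psi^{ABC}$ with the following property. If Charlie hands his system to either recipient, then a local operation by that recipient turns one copy into a state with overlap at least $1-\epsilon$ with $\Phi^{\otimes M}$. Moreover, $D_{\rm cut}(\psi)\ge M-\epsilon$.*

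**Proof:** Apply Lemma 6 with error $\epsilon'$. For $k=(k_1,k_2)\in\{0,1\}^2$, let $\beta_k$ be the corresponding Bell state. Put $\omega_k=\omega_{k_1}\otimes\omega_{k_2}$ and $\kappa_k=\kappa_{k_1}\otimes\kappa_{k_2}$, and define
$$
\rho=\frac14\sum_k\beta_k^{A_0B_0}\otimes\omega_k^{A'C'}\otimes\omega_k^{B'C''}.
$$
Alice holds $A_0A'$, Bob holds $B_0B'$ and Charlie holds $C'C''$.

A recipient who obtains Charlie's system can measure $k$, with error at most $2\epsilon'$, and apply a Pauli correction. This leaves a mixture of Bell states with weight at least $1-2\epsilon'$ on $\Phi$. Its hashing rate [20] tends to $1$ as $\epsilon'\to0$.

On the other hand, (3) gives $\omega_k^\Gamma=\sum_jq(j|k)\kappa_j$, where $q$ flips each of the two bits independently with probability $2/5$. Thus
$$
\rho^{\Gamma_C}=\sum_{j,j'}\Big(\frac14\sum_kq(j|k)\,q(j'|k)\,\beta_k^{A_0B_0}\Big)\otimes\kappa_j^{A'C'}\otimes\kappa_{j'}^{B'C''}.
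$$
Given two noisy copies of a uniform bit, neither value has probability above $9/13$. After normalization, each Bell weight in the bracket is therefore at most $81/169<1/2$, so the bracket is separable. The second factor is in $\mathcal K$, and the third is a state held entirely by $BC$. Hence $\rho^{\Gamma_C}\in\mathcal K(A|BC)$.

The same holds for $\psi=\rho^{\otimes M}$, which is blocked by Lemma 4. Taking $\epsilon'$ small enough gives the other two claims. $\square$

This limits how far the lower bound in (1) can be improved. If $g$ is nondecreasing and $D_A^\infty\ge g(D_{\rm cut})$ for all states, then $g\le0$ everywhere. The conclusion persists if we allow feedback, or use one-way distillable entanglement in $D_{\rm cut}$.

The appeal to NPT bound entanglement cannot be avoided.

**Proposition 8.** *If some state $\psi^{ABC}$ has $D_{\rm cut}(\psi)>0$ and $D_A^\infty(\psi)=0$, then an undistillable NPT bipartite state exists.*

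**Proof:** Every conditional state $\langle c|\psi^{\otimes n}|c\rangle$ is undistillable. If one of them is NPT, we are done. Otherwise, consider the map from $C$ to $AB$ with Choi matrix $\psi^{\Gamma_B}$. All its tensor powers are positive maps. Since both cuts are NPT, it is neither CP nor CP after a transposition. Müller-Hermes, Reeb and Wolf [16] proved that the existence of such a map implies the existence of undistillable NPT states. $\square$

## 5 Recipients Holding Single Qubits

Lemma 4 cannot give an example in which both recipients hold qubits. If $A$ is a qubit, every member of $\mathcal K(A|BC)$ is PPT. Then $\psi^{\Gamma_C}\in\mathcal K(A|BC)$ forces $\psi$ to be PPT across $AC|B$. The same applies with the recipients exchanged. Examples exist nonetheless.

Write $\bar\Phi=I-\Phi$. On two pairs of qubits, $AC_1$ and $BC_2$, define
$$
\Omega=-\tfrac1{370}\,\Phi\otimes\Phi+\Phi\otimes\bar\Phi+\bar\Phi\otimes\Phi+8\,\bar\Phi\otimes\bar\Phi.
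$$

**Theorem 9.** *Let Alice and Bob hold one qubit each, and let Charlie hold three qubits $C_1C_2C_3$. The state*
$$
\psi=\Omega^{\Gamma_A}\otimes|0\rangle\langle0|^{C_3}+\Omega^{\Gamma_B}\otimes|1\rangle\langle1|^{C_3}
$$
*is blocked, and it is distillable across both $A|BC$ and $AC|B$.*

We need the following lemma, which is proved in Appendix A.2 from the certificate underlying Lemma 2.

**Lemma 10.** *Let Alice and Bob share $\sigma^{\otimes n}$. Let Charlie share a PPT state $\tau_1$ with Alice and, independently, a PPT state $\tau_2$ with Bob. Then $\sigma^{\otimes n}\otimes\tau_1\otimes\tau_2$ is blocked.*

**Proof of Theorem 9:** Both $\psi^{\Gamma_A}$ and $\psi^{\Gamma_B}$ have $\Omega$ as a block, and hence a negative eigenvalue. Each cut has a qubit on one side, so the negative eigenvectors have Schmidt rank two. It remains to show that $\psi$ is positive and blocked.

Let $X$ and $Y$ have dimension $d=8$, with Alice holding $AX$ and Charlie holding $C_1Y$. Put
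$$
\tau=\Phi^{AC_1}\otimes|u\rangle\langle u|^{XY}+\bar\Phi^{AC_1}\otimes I^{XY}.
$$
Transposing Charlie's systems gives $\tau^\Gamma=I-\frac12V\otimes(I-V)\ge0$. So $\tau$ and $\tau^\Gamma$ are both PPT states.

Suppose Alice holds a further $d$-dimensional system and applies $\langle u|$ to it and $X$. Used with $\tau$ and with $\tau^\Gamma$, this filter implements, respectively, the maps
$$
x\mapsto\Phi\otimes x+\mathrm{Tr}(x)\,\bar\Phi\otimes I,\qquad x\mapsto\Phi^\Gamma\otimes x^T+\mathrm{Tr}(x)\,\bar\Phi^\Gamma\otimes I.
$$
In both, the $d$-dimensional output belongs to Charlie.

Let Alice apply the second map to her half of $\sigma$. Let Bob apply the first map to his half, using a copy of $\tau$ that he shares with Charlie. Then let Charlie apply $\langle u|/\sqrt d$ to his two $d$-dimensional outputs. We have
$$
\mathrm{Tr}(\Phi_d\,\sigma^\Gamma)=1-t_0d,
$$
and both marginals of $\sigma$ equal $(d-t_0)I$. The result is therefore
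$$
(1-t_0d)\,\Phi^\Gamma\otimes\Phi+(d-t_0)\big(\Phi^\Gamma\otimes\bar\Phi+\bar\Phi^\Gamma\otimes\Phi+d\,\bar\Phi^\Gamma\otimes\bar\Phi\big).
$$
Since $(t_0d-1)/(d-t_0)=1/370$ and $\Phi^{\Gamma_A}=\Phi^{\Gamma_{C_1}}$, this equals $(d-t_0)\,\Omega^{\Gamma_A}$. Exchanging the recipients gives $\Omega^{\Gamma_B}$ in the same way. In particular, $\psi\ge0$.

Each of the $2^n$ terms in the expansion of $\psi^{\otimes n}$ is thus a tripartite local filter of a state covered by Lemma 10. Hence $\psi$ is blocked. $\square$

## 6 Many Helpers

A cut is a grouping with no remote laboratory. In the family of Dür and Cirac [5], distillation fails in a grouping exactly when that grouping refines an undistillable cut. We now show that groupings with one or two remote laboratories are further obstructions, and that they can be prescribed independently.

**Theorem 11.** *Let $\mathcal F$ be any set of groupings of $A,B,C_1,\dots,C_m$, each with at most two remote laboratories, and let $R>0$. There is a state that is blocked in every grouping refining a member of $\mathcal F$, and has $D_A^\infty\ge R$ in every other grouping.*

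**Proof:** Fix a grouping $\pi$ that refines no member of $\mathcal F$. We first construct a state $\rho_\pi$ that is distillable in $\pi$. Choose $\ell$ such that $\lambda:=(dt_0)^\ell>2^m$.

Give each party one qubit. Give every two parties who share a laboratory of $\pi$ a further $\ell$ pairs of $d$-dimensional systems. Let $P$ be the tensor product of the projectors $\Phi_d$ on all these pairs.

Call a bit string $s$, indexed by the parties, *critical* if it is constant on each laboratory of $\pi$ and $s_A\ne s_B$. Set $w(s)=1$ for critical strings and $w(s)=\lambda$ otherwise. Define
$$
\rho_\pi=\sum_sw(s)\,|s\rangle\langle s|\otimes I+\lambda\big(|0\cdots0\rangle\langle1\cdots1|+\mathrm{h.c.}\big)\otimes P.
$$
This operator is positive, because the two constant strings have weight $\lambda$.

In the grouping $\pi$, let each laboratory project its pairs onto $\Phi_d$ and its qubits onto the span of $|0\cdots0\rangle$ and $|1\cdots1\rangle$. Let each of the $r\le m$ remote laboratories then project onto the equal superposition of these two vectors. Alice and Bob are left with
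$$
\lambda\big(|00\rangle\langle00|+|11\rangle\langle11|\big)+|01\rangle\langle01|+|10\rangle\langle10|+2^{-r}\lambda\big(|00\rangle\langle11|+\mathrm{h.c.}\big).
$$
This is NPT because $\lambda>2^r$. So $D_A^\infty(\rho_\pi)>0$ in the grouping $\pi$.

Now take a member $\varphi$ of $\mathcal F$. Write its laboratories as $\mathcal A\ni A$, $\mathcal B\ni B$, $\mathcal H_1$ and $\mathcal H_2$, where the last two may be empty. Put
$$
\mathcal T=\mathcal H_1\cup\mathcal H_2,\qquad\mathcal S=\mathcal A\cup\mathcal H_1,\qquad\mathcal G=\mathcal A\cup\mathcal H_2.
$$
Then $\mathcal G$ is the symmetric difference of $\mathcal S$ and $\mathcal T$, and none of these sets depends on $\pi$. We claim that
$$
\rho_\pi^{\Gamma_{\mathcal T}}\in\mathcal K(\mathcal S|\overline{\mathcal S}). \tag{4}
$$

Write $1_{\mathcal X}$ for the indicator string of a set $\mathcal X$. The transposition fixes the diagonal part of $\rho_\pi$. It turns the remainder into $\lambda E\otimes P^{\Gamma_{\mathcal T}}$, where
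$$
E=|1_{\mathcal T}\rangle\langle1_{\overline{\mathcal T}}|+\mathrm{h.c.}
$$
The strings $1_{\mathcal T},1_{\mathcal G},1_{\overline{\mathcal G}},1_{\overline{\mathcal T}}$ span a two-qubit subspace across $\mathcal S|\overline{\mathcal S}$, in which they play the roles of $00,10,01,11$. Let $\Pi$ project onto this subspace. Both operators $\Pi\pm E$ are positive and PPT, hence separable.

Let $\mu$ be the least weight $w(s)$ among these four strings. Up to a positive diagonal operator, which is separable, $\rho_\pi^{\Gamma_{\mathcal T}}$ equals
$$
\mu\,\Pi\otimes I+\lambda E\otimes P^{\Gamma_{\mathcal T}}=\tfrac12\sum_\pm(\Pi\pm E)\otimes\big(\mu I\pm\lambda P^{\Gamma_{\mathcal T}}\big).
$$
It therefore suffices to show that $\mu I\pm\lambda P^{\Gamma_{\mathcal T}}\in\mathcal K$.

Every tensor factor $Y$ of $P^{\Gamma_{\mathcal T}}$ is $\Phi_d$ or $V/d$. In both cases $I\pm Y$ is separable, since $I\pm\Phi_d=(I\pm V/d)^\Gamma$. There are two cases.

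*Case 1: $\mathcal G$ is not a union of laboratories of $\pi$.* Then $1_{\mathcal G}$ and its complement are not critical. Neither are $1_{\mathcal T}$ and its complement, since they have $s_A=s_B$. So $\mu=\lambda$, and Lemma 3(iii) gives $I\pm P^{\Gamma_{\mathcal T}}\in\mathcal K$.

*Case 2: $\mathcal G$ is a union of laboratories of $\pi$.* Then $\mu=1$. Since $\pi$ does not refine $\varphi$, some two parties share a laboratory of $\pi$ but not of $\varphi$. They are separated by $\mathcal S$ or by $\mathcal T$. They are not separated by $\mathcal G$, so they are separated by both. Their $\ell$ pairs thus lie across the cut and contribute $(V/d)^{\otimes\ell}$ to $P^{\Gamma_{\mathcal T}}$. Now
$$
\lambda\,(V/d)^{\otimes\ell}=(t_0V)^{\otimes\ell},
$$
so Lemma 3(ii) and (iii) give $I\pm\lambda P^{\Gamma_{\mathcal T}}\in\mathcal K$.

This proves (4). Finally, let $\psi$ be the tensor product, over all groupings $\pi$ that refine no member of $\mathcal F$, of enough copies of $\rho_\pi$ to reach rate $R$ in $\pi$. If there is no such $\pi$, take a product state. For each $\varphi\in\mathcal F$, property (4) passes to $\psi$. By Lemma 4, $\psi$ is blocked in $\varphi$ and hence in its refinements. $\square$

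With one or two helpers, every grouping has at most two remote laboratories. Theorem 11 then describes all possible answers to Problem 1: the only constraint is that merging laboratories never hurts.

The same holds for any number of helpers if each one either joins Alice, joins Bob or stays alone. Let $\mathcal T_A$ and $\mathcal T_B$ be the sets that join Alice and Bob. Any family of pairs $(\mathcal T_A,\mathcal T_B)$ that is closed under shrinking either set is the exact zero set of the rate for some state. To see this, put the groupings $A\mathcal T_A\,|\,B\mathcal T_B\,|\,\text{rest}$ into $\mathcal F$. For example, every separating cut can carry as many ebits as we like, while a single helper who stays home reduces the rate to zero.

## 7 Discussion

The upper bound in (1) can be arbitrarily large while no protocol, even with feedback and postselection,produces one entangled pair of qubits. This happens with cuts that deliver nearly perfect ebits from a single copy. With weaker cuts, it happens for qubit recipients and on an open set of twelve-dimensional states. A lower bound on assisted distillation must therefore use more than the distillable entanglement of the cuts, as the coherent information in (1) does.

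We have not settled three questions.First, we do not know whether a three-qubit example exists. Theorems 5 and 9 show that enlarging any one of the three systems is enough.

Second, in all our one-helper examples the cut $AB|C$ is PPT. That cut plays no role in (1), but both of our arguments use it. We do not know whether a state can be distillable across all three cuts and still yield no pure entanglement.

Third, the limit of two remote laboratories in Theorem 11 arises because one cut and one transposition divide the parties into at most four classes. Removing it seems to require a different criterion from Lemma 4.

## Appendix A

### A.1 Proof of Lemma 6

We first find a Hermitian $X_1$ and an $N_1\ge0$ such that
$$
N_1^\Gamma\pm X_1^\Gamma\in\mathcal K,\qquad|X_1|^\Gamma\in\mathcal K,\qquad\mathrm{Tr}\,N_1<\|X_1\|_1. \tag{5}
$$

Let $W=(I-tV)^\Gamma=I-t|u\rangle\langle u|$. Put $|e\rangle=|11\rangle$ and $|f\rangle=(d-1)^{-1/2}\sum_{i=2}^d|ii\rangle$. On the span of $e$ and $f$,
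$$
W=\begin{pmatrix}a&-b\\-b&c\end{pmatrix},\qquad a=1-t,\quad b=t\sqrt{d-1},\quad c=1-(d-1)t,
$$
and $W$ is the identity on the orthogonal complement. Since $b^2-ac=dt-1$, we can fix $t\in(1/d,t_0)$ so close to $1/d$ that $c>0$ and $ac<b^2<2ac$.

For $\delta>0$, let $\Lambda=\mathrm{diag}(\delta,1,\dots,1)\otimes I$, and define
$$
X_1=\Lambda\big(W-a|e\rangle\langle e|\big)\Lambda,\qquad N_1=\Lambda\big(W+a|e\rangle\langle e|\big)\Lambda.
$$
Then
$$
N_1^\Gamma+X_1^\Gamma=2\Lambda(I-tV)\Lambda,\qquad N_1^\Gamma-X_1^\Gamma=2a\delta^2|e\rangle\langle e|,
$$
and both belong to $\mathcal K$.

The operator $\Lambda$ preserves the span of $e,f$ and its complement. On the complement, $X_1=N_1=\Lambda^2$. On the span, with $r=\sqrt{c^2+4\delta^2b^2}$,
$$
X_1=\begin{pmatrix}0&-\delta b\\-\delta b&c\end{pmatrix},\quad N_1=\begin{pmatrix}2a\delta^2&-\delta b\\-\delta b&c\end{pmatrix},\quad|X_1|=\frac1r\begin{pmatrix}2\delta^2b^2&-\delta bc\\-\delta bc&c^2+2\delta^2b^2\end{pmatrix}.
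$$
Thus $N_1\ge0$, because $2ac>b^2$. Also,
$$
\|X_1\|_1-\mathrm{Tr}\,N_1=r-c-2a\delta^2=2\delta^2\big(b^2/c-a\big)+O(\delta^4),
$$
which is positive for small $\delta$. Finally, as $\delta\to0$,
$$
\Lambda^{-1}|X_1|^\Gamma\Lambda^{-1}\longrightarrow I-tV+\big(2b^2/c-a\big)|e\rangle\langle e|.
$$
The limit is interior to $\mathcal K$ by Lemma 3(ii). So (5) holds for sufficiently small $\delta$.

Now give the first party one more qubit, with Pauli operator $Z$, and set
$$
X=\frac{Z\otimes X_1^{\otimes\ell}}{2\|X_1\|_1^\ell},\qquad N=\frac{I\otimes N_1^{\otimes\ell}}{2\|X_1\|_1^\ell}.
$$
Then $\mathrm{Tr}\,X=0$ and $\|X\|_1=1$, while $\nu:=\mathrm{Tr}\,N\to0$ as $\ell\to\infty$. By Lemma 3, $|X|^\Gamma$ and $N^\Gamma\pm X^\Gamma$ lie in $\mathcal K$. Define
$$
\omega_k=\frac{|X|+5N+(-1)^kX}{1+5\nu},\qquad\kappa_j=\frac{|X|^\Gamma+5\big(N^\Gamma+(-1)^jX^\Gamma\big)}{1+5\nu}.
$$
These are normalized states, the $\kappa_j$ belong to $\mathcal K$, and (3) holds by inspection. Measuring the sign of $X$ identifies $\omega_k$ with error at most $5\nu$. $\square$

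### A.2 Proof of Lemma 10

We use the certificate by which Lemma 2 is proved [10, Section IV, conditions (5)]. It states that $\sigma$ is a sum of local filters of an operator $\mathcal C_0(|w_0\rangle\langle w_0|)$, where $w_0$ is a vector and $\mathcal C_0=\mathcal L_0\otimes\mathcal M_0$ is a product of local CP maps. It also supplies a linear map $\mathcal Q_0$ such that:

- $\mathcal C_0+\mathcal Q_0$ and $\mathcal C_0-\mathcal Q_0$ are CP;
- $\mathcal Q_0\circ T$ is CP, where $T$ is the full transposition;
- $\mathcal Q_0(|z\rangle\langle w_0|)=\mathcal C_0(|z\rangle\langle w_0|)$ for every vector $z$.

We show that the state left by any outcome of Charlie's measurement has a similar certificate. The derivation of (6) below follows [10, Lemma 2]; see also [12] for tensor products of certificates.

Write
$$
\tau_1=\sum_{i,j}\mathcal L_1(|i\rangle\langle j|)\otimes|i\rangle\langle j|,\qquad\tau_2=\sum_{i,j}\mathcal M_1(|i\rangle\langle j|)\otimes|i\rangle\langle j|,
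$$
with Charlie holding the second factors. Since both states are PPT, the map $\mathcal C_1=\mathcal L_1\otimes\mathcal M_1$ is CP, and so is $\mathcal C_1\circ T$. For any vector $c$ of Charlie's,
$$
\langle c|\tau_1\otimes\tau_2|c\rangle=\mathcal C_1(|\bar c\rangle\langle\bar c|).
$$

The states in the lemma are closed under tensor powers, so we need only consider one copy. It then suffices to prove that $\theta=\mathcal C(|w\rangle\langle w|)$ is PPT, where
$$
\mathcal C=\mathcal E\circ(\mathcal C_0^{\otimes n}\otimes\mathcal C_1),\qquad w=w_0^{\otimes n}\otimes\bar c,
$$
and $\mathcal E$ is any local filter onto two qubits.

Put $\mathcal Q=\mathcal E\circ(\mathcal Q_0^{\otimes n}\otimes\mathcal C_1)$. Then $\mathcal Q\circ T$ is CP. Lemma 3(iii), applied to Choi matrices, shows that $\mathcal C-\mathcal Q$ is CP. By linearity, $\mathcal Q$ and $\mathcal C$ agree on every $|z\rangle\langle w|$ and on its adjoint.

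Apply $\mathcal Q\circ T$ blockwise to the positive rank-one matrix formed from the vector $(\bar w,\bar z)$. Then add $(\mathcal C-\mathcal Q)(|z\rangle\langle z|)$ to the last block. This gives
$$
\begin{pmatrix}\theta&\mathcal C(|z\rangle\langle w|)\\\mathcal C(|w\rangle\langle z|)&\mathcal C(|z\rangle\langle z|)\end{pmatrix}\ge0\qquad\text{for all }z. \tag{6}
$$

Write $\mathcal C=\mathcal L\otimes\mathcal M$, and set $e_{ij}=\mathcal L^\dagger(|i\rangle\langle j|)$ and $f_{ij}=\mathcal M^\dagger(|i\rangle\langle j|)$. The block matrix $(f_{ij})$ is positive. The entries of $\theta$ that we need are
$$
p_{ij}:=\langle ij|\theta|ij\rangle=\langle w|e_{ii}\otimes f_{jj}|w\rangle,\qquad\langle11|\theta|00\rangle=\langle w|e_{01}\otimes f_{01}|w\rangle.
$$
For $\eta>0$, put
$$
h=e_{11}+\eta I,\qquad z=(h^{-1}e_{01}\otimes I)\,w,\qquad s=\langle z|h\otimes f_{11}|z\rangle.
$$
Then $s=\langle w|e_{10}\otimes f_{11}|z\rangle=\langle01|\mathcal C(|z\rangle\langle w|)|11\rangle$. By (6),
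$$
s^2\le p_{01}\,\langle z|e_{11}\otimes f_{11}|z\rangle\le p_{01}\,s,
$$
so $s\le p_{01}$. The Cauchy–Schwarz inequality for the positive block matrix $(h\otimes f_{ij})$ now yields
$$
|\langle11|\theta|00\rangle|^2=|\langle w|h\otimes f_{01}|z\rangle|^2\le\langle w|h\otimes f_{00}|w\rangle\,p_{01}.
$$
Letting $\eta\to0$ gives $|\langle11|\theta|00\rangle|^2\le p_{10}\,p_{01}$.

This says that $\theta^\Gamma$ is nonnegative on the span of $|01\rangle$ and $|10\rangle$. Since $\mathcal E$ was arbitrary, the same holds in all local orthonormal bases. By the Schmidt decomposition, every two-qubit vector lies in one such span. Hence $\theta$ is PPT, and so separable. $\square$
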